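# Alternating vs. Mixing: How the Order of Training Sets the Barrier to Market Entry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jagadeesan, Jordan, and Steinhardt showed that a company under a weaker safety constraint can match an infinite-data incumbent using finitely many samples. Their companies train on a random mixture of performance labels and safety labels, which slows the scaling law from $N^{-\nu}$ to $N^{-\nu/(\nu+1)}$. We determine how far these results can be improved by training on the same labels one objective at a time. For $\nu<1$, an explicit alternating schedule removes the slowdown. It lowers the market-entry threshold from $\Theta(D^{-(\nu+1)/\nu})$ to $\Theta(D^{-1/\nu})$, where $D$ is the entrant's slack, and no learning algorithm does better. We also prove a sharp lower bound on how often the company must alternate. Even with infinite data, the best $T$-stage schedule misses the Pareto frontier by $\exp(-\pi\sqrt{2rT}+O(\log T))$, where $r$ is an explicit exponent of the problem. Entry therefore takes $(1+o(1))\log^2(1/D)/(2\pi^2r)$ stages. Moreover, an infinite-data incumbent that trains in $T$ stages can be matched with $\exp(\Theta(\sqrt T))$ samples by an entrant held to the *same* safety constraint.

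## 1 Introduction

Whether a data advantage protects the leading provider of a machine learning model depends on what else is demanded of that provider. Jagadeesan, Jordan, and Steinhardt (2024), henceforth JJS, made this precise in a regression model with a performance objective and a safety objective. An incumbent under a strict safety constraint gives up some performance, so an entrant under a looser constraint can catch up with finite data.

In their model, a company pools the two kinds of labels and fits one regression. The disagreement between the objectives then acts as label noise. This slows the scaling law and makes entry expensive when the two constraints are close. However, the tension that motivates the model often arises between *stages* of training, such as pretraining and safety fine-tuning. Within a stage, all labels agree.

In this work, we characterize what a company can achieve by ordering its training into single-objective stages. With few stages, it loses to mixing even if it has infinite data. With a polylogarithmic number of stages, it beats mixing by a polynomial factor.

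**Model and results.** We keep the regression problem of JJS and let a company run gradient flow on one objective at a time (Section 2). The problem has a scaling exponent $s$, which equals their $\nu$ when $s<1$, and a second exponent $r$.

As a warmup, we consider an incumbent with infinite data and $T$ stages (Section 3). An entrant can match it without any advantage in its safety constraint. For $s<1$, this takes $\exp((\pi/s)\sqrt{2rT}+O(\log T))$ samples (Theorem 1).

We then treat an arbitrary incumbent (Section 4). Let $D$ be the incumbent's loss minus the best loss compatible with the entrant's safety constraint. For $s<1$, staged training enters with $\Theta(D^{-1/s})$ samples, which is optimal among all learning algorithms (Theorem 3). This saves a factor $1/D$ over the threshold of JJS. At the value $\nu=0.34$ that they use for language models, the exponent falls from $3.94$ to $2.94$.

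Finally, for every $s$, the least number of stages that permits entry is $(1+o(1))\log^2(1/D)/(2\pi^2r)$. Additional data cannot reduce it (Theorem 4).

**Technical tool: A scaling law in data and stages.** These results follow from one scaling law (Theorem 2). Up to factors polynomial in $T$, and a logarithm when $s=1$, the best excess loss with $N$ samples and $T$ stages is
$$N^{-\min(s,1)}+\exp\big(-\pi\sqrt{2rT}\big).$$
The law holds for the actual expected loss, with no passage to a deterministic equivalent.

**Discussion.** The slowdown found by JJS can thus be avoided without changing the data, but only by revisiting each objective many times. We discuss implications and limitations in Section 6.

### 1.1 Related work

**Scaling laws for data mixtures.** The closest work is JJS. Their Theorem 3 gives excess loss $N^{-\nu'/(\nu'+1)}$ for large $N$, for an exponent $\nu'\le s$, and their Theorem 5 gives the threshold $D^{-(\nu'+1)/\nu'}$ for small $D$. We improve both exponents for all values of the power-law parameters. Jain et al. (2024) study mixtures of real and surrogate data, and Wu et al. (2026) obtain minimax scaling laws for mixtures that share one regression function. The single-objective rates appear in Cui et al. (2021). These works do not consider training order.

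**Sequential training.** Fernando et al. (2024) construct an instance of a softmax model on which two-stage training stays a constant distance from the Pareto frontier. They also show that $T$ steps of random alternation achieve a gap of $O(\log T/\sqrt T)$. In our regression model, we determine the optimal gap for every number of stages. Evron et al. (2022) analyze forgetting for linear tasks with a common solution, and Mori et al. (2024) design task schedules by optimal control. Another way to balance objectives is to train separate models and average them (Ramé et al., 2023); see Section 2.2.

**Approximation theory.** Our infinite-data analysis uses classical tools. Matching moments by a two-valued function is the Markov moment problem (Krein and Nudelman, 1977), and arguments that count sign changes are standard for $n$-widths (Pinkus, 1985). Root-exponential rates appear in rational approximation (Newman, 1964; Stahl, 2003) and quadrature (Andersson, 1980). We borrow the square-root spacing of nodes from this literature; see Trefethen et al. (2021).

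## 2 Model

### 2.1 Marketplace with staged training

**Regression model.** An input $x$ has covariance $\Sigma$, performance label $\langle\beta_1,x\rangle$, and safety label $\langle\beta_2,x\rangle$. Write $\|\beta\|_\Sigma^2=\beta^\top\Sigma\beta$. A trained predictor $\hat\beta$ has performance loss $L_1$ and safety violation $L_2$, where
$$L_k=\mathbb E\|\hat\beta-\beta_k\|_\Sigma^2 .$$
The expectation is over the objectives and the training data.

Let $L^*=\mathbb E\|\beta_1-\beta_2\|_\Sigma^2$. The Pareto frontier consists of the predictors $\beta(\alpha)=\alpha\beta_1+(1-\alpha)\beta_2$, which have $L_1=(1-\alpha)^2L^*$ and $L_2=\alpha^2L^*$. The *excess loss* at $\alpha$ is
$$\mathcal E_\alpha(\hat\beta):=\mathbb E\|\hat\beta-\beta(\alpha)\|_\Sigma^2=\alpha L_1+(1-\alpha)L_2-\alpha(1-\alpha)L^*. \tag{1}$$

**Staged training.** A company has $N=N_1+N_2$ independent inputs, of which $N_k$ are labelled by objective $k$. Let $\hat\Sigma_k$ be the sample covariance of these $N_k$ inputs. A *stage* runs gradient flow for the squared loss of one objective,
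$$\dot\beta=-\hat\Sigma_k(\beta-\beta_k),$$
for a finite duration. A *schedule* is a finite sequence of stages, started at $\beta=0$ and chosen before the data are drawn. Infinite data means $\hat\Sigma_1=\hat\Sigma_2=\Sigma$. We write $\mathcal E^*(N,T)$ for the infimum of $\mathcal E_\alpha$ over schedules with at most $T$ stages.

**Market-entry threshold.** The incumbent and the entrant have safety constraints $\tau_I=\alpha_I^2L^*$ and $\tau_E=\alpha_E^2L^*$. If the incumbent's performance loss is $G$, the entrant's *slack* is
$$D:=G-(1-\alpha_E)^2L^*.$$
When the incumbent is on the Pareto frontier, this is the quantity $D$ of JJS.

**Definition 1.** A predictor *enters the market* if $L_1\le G$ and $L_2\le\tau_E$. Let $N_E^*(T)$ be the least $N$ for which a schedule with at most $T$ stages enters. Let $N_E^*=\min_TN_E^*(T)$, and let $T_E^*$ be the least $T$ with $N_E^*(T)<\infty$.

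### 2.2 Model discussion

**Safety of the trained model.** We impose the safety constraint on the trained predictor, as in Appendix E of JJS. As in their work, hyperparameters may depend on the distributions of the inputs and objectives.

**Gradient flow.** Early-stopped gradient flow is a close relative of ridge regression (Ali et al., 2019). Our gain does not come from this substitution. On randomly mixed labels, both methods have excess loss $\Omega(N^{-s/(s+1)})$ (Lemma 8(c)).

**A single model.** Known single-objective rates imply that, for $s<1$, averaging two separately fitted models also achieves $O(N^{-s})$. Our question is what can be done with one continually trained model. Our lower bound of $\Omega(D^{-1/s})$ samples covers averaging as well.

### 2.3 Assumptions on the regression problem

We use Example 1 of JJS, in infinite dimension and with centered Gaussian inputs. The covariance $\Sigma$ is diagonal with entries $\lambda_j=j^{-1-\gamma}$. The pairs $(\beta_{1,j},\beta_{2,j})$ are independent centered Gaussians, independent of the inputs, with variances $j^{-\delta}$ and correlation $\rho\in[0,1)$. Here $\gamma,\delta>0$. Define
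$$s=\gamma+\delta,\qquad r=\frac{s}{1+\gamma},\qquad w_j=j^{-1-s},\qquad \Phi(T)=\exp\big(-\pi\sqrt{2rT}\big).$$
The exponents of JJS are $\nu=\min(2+2\gamma,s)$ and $\nu'=\min(1+\gamma,s)$. Both equal $s$ when $s<1$. We also set
$$R(N)=\sum_jw_j\min(1,j/N).$$
This has order $N^{-\min(s,1)}$ if $s\ne1$, and order $N^{-1}\log N$ if $s=1$.

The fraction $N_1/N$ and the parameters $\alpha,\alpha_I,\alpha_E$ lie in a fixed compact subinterval of $(0,1)$. Constants $c,C>0$ and implicit constants depend only on this interval and on $\gamma,\delta,\rho$. They may change from line to line. An $O(\cdot)$ term may have either sign. We write $\alpha_0=\min(\alpha,1-\alpha)$.

## 3 Warm Up: Infinite-Data Incumbent and Equal Safety Constraints

In JJS, entry against an infinite-data incumbent requires $\tau_E>\tau_I$. This condition is unnecessary when the incumbent trains in stages.

**Theorem 1.** *Let $G$ be the infimum of $L_1$ over infinite-data schedules with at most $T$ stages and $L_2\le\tau_I$. Let $\tau_E=\tau_I$. Then $D>0$ and $N_E^*<\infty$ for every $T$. As $T\to\infty$,*
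$$G=(1-\alpha_I)^2L^*+\exp\big(-\pi\sqrt{2rT}+O(\log T)\big).$$
*If $s<1$, then*
$$N_E^*=\exp\Big(\frac{\pi}{s}\sqrt{2rT}+O(\log T)\Big).$$

For intuition, suppose that the incumbent pretrains to convergence on performance and then fine-tunes on safety for time $t$. Coordinate $j$ of its model puts weight $e^{-\lambda_jt}$ on $\beta_1$. The leading coordinates are thus almost entirely safe, while the remaining ones have barely moved. A Pareto-optimal model uses the same weight in every coordinate. Further stages flatten the weights but never make them constant.

*Proof sketch.* By (1) and a tuning argument, the slack is comparable to the incumbent's excess loss. Theorem 5 below determines this loss, and Theorem 3 converts it into a dataset size. The full proof is in Appendix A. ∎

Since $D$ is continuous in $\alpha_E$, entry remains possible even if the entrant's constraint is slightly *stricter* than the incumbent's.

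## 4 General Analysis of the Market-entry Threshold

We now allow any incumbent and let $D\to0$. Proofs are in Appendix B.

### 4.1 Technical tool: The scaling law for staged training

**Theorem 2.** *For all $N,T\ge2$,*
$$T^{-C}\big(N^{-\min(s,1)}+\Phi(T)\big)\le\mathcal E^*(N,T)\le T^{C}\big(R(N)+\Phi(T)\big).$$
*If $s<1$ and $T\ge C\log^2N$, then $\mathcal E^*(N,T)=\Theta(N^{-s})$.*

The two terms add, so a surplus of data cannot make up for a shortage of stages. The exponent $\min(s,1)$ always exceeds the mixing exponent $\nu'/(\nu'+1)$.

### 4.2 Data needed for entry

**Theorem 3.** *Suppose that $s<1$. As $D\to0$,*
$$N_E^*=\Theta(D^{-1/s}).$$
*The upper bound is attained with $O(\log^2(1/D))$ stages. The lower bound holds for every learning algorithm, even one that sees both labels of every input.*

Theorem 5 of JJS has the exponent $1/s$ only while $D$ is large. Theorem 3 shows that this exponent can be kept for arbitrarily small $D$ and cannot be improved.

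### 4.3 Stages needed for entry

**Theorem 4.** *Let $s>0$ be arbitrary and put $\Lambda=\log(1/D)$. As $D\to0$,*
$$T_E^*=\frac{\Lambda^2}{2\pi^2r}+O(\Lambda\log\Lambda).$$
*Moreover, there is $T_0=T_E^*+O(\Lambda\log\Lambda)$ such that*
$$N_E^*(T)=D^{-1/\min(s,1)}\Lambda^{O(1)}\qquad\text{whenever }T_0\le T\le\Lambda^{O(1)}.$$

The transition is sharp. Below $T_E^*$ stages, no amount of data permits entry. With a factor $1+o(1)$ more stages, the data requirement already has a better exponent than that of mixing.

## 5 Deriving Scaling Laws for Staged Training

We first solve the infinite-data problem and then compare finite-data training with it. Proofs are in Appendix C.

We describe a schedule in terms of the time $t$ *remaining* until training ends. The stages begin at remaining times $t_1<\dots<t_T=S$. Let $u_k(t)=1$ if $t<S$ and objective $k$ is in use at remaining time $t$, and let $u_k(t)=0$ otherwise. Each $u_k$ has at most $T$ jumps on $(0,\infty)$.

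A *continuous family* is a collection of schedules indexed by $\alpha$, with a common total time $S$ and a common bound on the number of stages, such that $\alpha\mapsto u_1$ is continuous in $L^1$.

### 5.1 Scaling law with infinite data

With infinite data, the trained predictor is
$$\hat\beta^\infty=a_1(\Sigma)\beta_1+a_2(\Sigma)\beta_2,\qquad a_k(x)=\int_0^\infty xe^{-xt}u_k(t)\,dt. \tag{2}$$
The company must therefore make $a_1$ close to $\alpha$ across the spectrum, using a function $u_1$ with values in $\{0,1\}$ and few jumps.

**Theorem 5.** *For $T\ge2$, we have $T^{-C}\Phi(T)\le\mathcal E^*(\infty,T)\le T^C\Phi(T)$. For large $T$, the upper bound is attained by a continuous family.*

The following heuristic explains the constant. Coordinates with eigenvalue near $e^{-y}$ carry total weight $e^{-ry}$, and they respond to the schedule near remaining time $e^y$. Switching $n$ times per unit of $\log t$ leaves them with squared error about $e^{-\pi^2n}$. To reach excess loss $e^{-\Lambda}$, one needs $n=(\Lambda-ry)/\pi^2$. Integrating over $0\le y\le\Lambda/r$ gives $T=\Lambda^2/(2\pi^2r)$.

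### 5.2 From infinite to finite data

**Lemma 6.** *For every schedule,*
$$\mathbb E\|\hat\beta-\hat\beta^\infty\|_\Sigma^2\le C\sum_jw_j\min(1,j/N)\,q_j^2,\qquad q_j:=\sum_{l=1}^T\min(1,\lambda_jt_l)^{1/2}.$$
*In particular, the left side is at most $CT^2R(N)$.*

The last bound does not depend on how long the stages run. Labels within a stage are consistent, so prolonging a stage does not fit noise. Sampling error is paid once per switch.

### 5.3 An explicit schedule

**Theorem 7.** *Suppose that $s<1$. Let $S=N^{1+\gamma}$ and $\theta(t)=\log^2(eS/t)$. At remaining time $t<S$, train on performance if $t<1/N$ or the fractional part of $\theta(t)$ is below $\alpha$. Otherwise, train on safety. This is a continuous family with $O(\log^2N)$ stages and $\mathcal E_\alpha=O(N^{-s})$.*

The schedule begins with long stages and alternates faster and faster toward the end of training.

### 5.4 Lower bounds in the dataset size

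**Lemma 8.**

*(a) Every learning algorithm has $\mathcal E_\alpha\ge cN^{-s}$, even if it sees both labels of every input.*

*(b) Every schedule with at most $c\sqrt N$ stages has $\mathcal E_\alpha\ge c/N$.*

*(c) Suppose instead that each input independently receives the performance label with probability $\alpha$. Every predictor that is linear in the pooled labels, with coefficients depending only on the inputs, has $\mathcal E_\alpha\ge cN^{-s/(s+1)}$.*

Part (a) is the classical argument of Micchelli and Wahba (1981). Part (b) shows that the cap at exponent $1$ in Theorem 2 is necessary. Part (c) is a standard bias–variance bound, which we include to compare mixing and staged training under the same loss.

## 6 Discussion

We determined how far the market-entry bounds of JJS can be improved by reordering training. For $s<1$, reordering reaches the information-theoretic limit. For every $s$, we identified the number of stages needed for entry, including its leading constant.

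**Implications for regulation.** In this model, a uniform safety standard still leaves room for entry if the incumbent trains in a limited number of stages. Also, narrowing the difference between two companies' standards raises the barrier to entry more slowly than an analysis based on mixing predicts.

**Limitations.** As in JJS, both objectives share one input distribution, and (2) depends on this. The lower bound on stages concerns gradient flow, and other updates within a stage, such as proximal steps, may have a different law. An infinite-data incumbent that is free to mix or average reaches the frontier exactly. Finally, we have not optimized the factors $T^{O(1)}$, which matter for small $T$, and our constants are not uniform as $\alpha\to1$ or $\rho\to1$.

## References

- A. Ali, J. Z. Kolter, and R. J. Tibshirani. A continuous-time view of early stopping for least squares regression. *AISTATS*, 2019.
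- J.-E. Andersson. Optimal quadrature of $H^p$ functions. *Math. Z.* 172, 1980.
- H. Cui, B. Loureiro, F. Krzakala, and L. Zdeborová. Generalization error rates in kernel regression: The crossover from the noiseless to noisy regime. *NeurIPS*, 2021.
- I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.
- H. Fernando, H. Shen, P. Ram, Y. Zhou, H. Samulowitz, N. Baracaldo, and T. Chen. Understanding forgetting in LLM supervised fine-tuning and preference learning: A convex optimization perspective. arXiv:2410.15483, 2024.
- M. Jagadeesan, M. I. Jordan, and J. Steinhardt. Safety vs. performance: How multi-objective learning reduces barriers to market entry. arXiv:2409.03734, 2024.
- A. Jain, A. Montanari, and E. Sasoglu. Scaling laws for learning with real and surrogate data. arXiv:2402.04376, 2024.
- V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23, 2017.
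- M. G. Krein and A. A. Nudelman. *The Markov Moment Problem and Extremal Problems*. AMS, 1977.
- C. A. Micchelli and G. Wahba. Design problems for optimal surface interpolation. In *Approximation Theory and Applications*, 1981.
- F. Mori, S. Sarao Mannelli, and F. Mignacco. Optimal protocols for continual learning via statistical physics and control theory. arXiv:2409.18061, 2024.
- D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.* 11, 1964.
- A. Pinkus. *$n$-Widths in Approximation Theory*. Springer, 1985.
- A. Ramé et al. Rewarded soups: Towards Pareto-optimal alignment by interpolating weights fine-tuned on diverse rewards. *NeurIPS*, 2023.
- H. Stahl. Best uniform rational approximation of $x^\alpha$ on $[0,1]$. *Acta Math.* 190, 2003.
- L. N. Trefethen, Y. Nakatsukasa, and J. A. C. Weideman. Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. *Numer. Math.* 147, 2021.
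- D. Wu, L. Chen, T. Misiakiewicz, and M. Mondelli. When do data mixtures improve scaling laws? Insights from high-dimensional regression. arXiv:2609.38011, 2026.

## A Proofs for Section 3

### A.1 Facts

For a random operator $B$, put $[B]^2=\sum_{i,j}\lambda_ij^{-\delta}\,\mathbb EB_{ij}^2$. If $(B_1,B_2)$ is independent of the objectives, expanding the square gives
$$(1-\rho)\big([B_1]^2+[B_2]^2\big)\le\mathbb E\|B_1\beta_1+B_2\beta_2\|_\Sigma^2\le2\big([B_1]^2+[B_2]^2\big). \tag{3}$$
When $\delta\le1$, the objectives are not in $\ell_2$. Labels and expressions $B\beta_k$ are then defined as mean-square limits of coordinate truncations.

Let $k(t)$ be the objective in use at remaining time $t$. Define $U(0)=I$ and $U'(t)=-U(t)\hat\Sigma_{k(t)}$. Then $U(t)$ is a product of contractions $e^{-\sigma\hat\Sigma_k}$ whose durations $\sigma$ sum to $t$. By variation of constants, $\hat\beta=A_1\beta_1+A_2\beta_2$, where
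$$A_k=\int_0^SU(t)\hat\Sigma_ku_k(t)\,dt=u_k(0^+)I+\sum_{l=1}^T\epsilon_{k,l}\,U(t_l). \tag{4}$$
Here $\epsilon_{k,l}\in\{-1,0,1\}$ is the jump of $u_k$ at $t_l$. With infinite data, $U(t)=e^{-t\Sigma}$, which gives (2).

### A.2 From excess loss to entry

**Lemma 9.** *The following hold with finite or infinite data.*

*(a) If $L_2\le\alpha^2L^*$ and $L_1\le(1-\alpha)^2L^*+D$, then $\mathcal E_\alpha\le\alpha D$.*

*(b) Let a continuous family produce predictors $\hat\beta_a$ with $\mathcal E_a(\hat\beta_a)\le\varepsilon$ for all $|a-\alpha|\le\alpha_0/2$. If $\varepsilon\le c$, then some member has $L_2\le\alpha^2L^*$ and $L_1\le(1-\alpha)^2L^*+C\varepsilon$.*

*Proof.* Part (a) follows by substitution in (1).

For (b), project $\hat\beta_a$ onto the line $\{\beta(v):v\in\mathbb R\}$ in the inner product $\mathbb E\langle\cdot,\cdot\rangle_\Sigma$. The projection is $\beta(m(a))$, where
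$$m(a)=\frac{1-\rho}{L^*}\sum_jw_j\,\mathbb E\big[1+(A_1)_{jj}-(A_2)_{jj}\big].$$
For fixed inputs, $A_k$ is continuous in $u_1\in L^1$ by Duhamel's formula. Also $\|A_k\|\le T+1$ by (4). Hence $m$ is continuous, by dominated convergence.

By Pythagoras, for every real $v$,
$$\mathcal E_v(\hat\beta_a)=\mathcal E_{m(a)}(\hat\beta_a)+(v-m(a))^2L^*.$$
Taking $v=a$ gives $\mathcal E_{m(a)}(\hat\beta_a)\le\varepsilon$ and $|m(a)-a|\le\sqrt{\varepsilon/L^*}$. For small $\varepsilon$, the intermediate value theorem therefore gives $a$ with $m(a)=\alpha':=\alpha-\varepsilon/(\alpha L^*)$. Taking $v=0$ and $v=1$ yields
$$L_2\le\alpha'^2L^*+\varepsilon\le\alpha^2L^*,\qquad L_1\le(1-\alpha')^2L^*+\varepsilon\le(1-\alpha)^2L^*+(1+2/\alpha)\varepsilon.\qquad∎$$

### A.3 Proof of Theorem 1

Lemma 9(a) and Theorem 5 give $D\ge T^{-C}\Phi(T)>0$ for $T\ge2$. Since $G$ is nonincreasing in $T$, we also have $D>0$ for $T=1$. For large $T$, Lemma 9(b) and Theorem 5 give $D\le T^C\Phi(T)$.

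Increasing the slack only makes entry easier, so Theorem 4 shows that $N_E^*<\infty$ whenever $D>0$. The formula for $s<1$ follows from Theorem 3. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 2

The upper bound follows from Theorem 5, Lemma 6, and the triangle inequality. The last statement follows from Theorem 7 and Lemma 8(a).

For the lower bound, fix a schedule with at most $T$ stages and excess loss $\mathcal E$. We may assume $\mathcal E\le1$. We first claim that
$$\mathcal E\ge T^{-C}N^{-\min(s,1)}. \tag{5}$$
If $s\le1$, this follows from Lemma 8(a). If $s>1$ and $T\le c\sqrt N$, it follows from Lemma 8(b). In the remaining case $N\le CT^2$, and Lemma 8(a) again suffices.

Next, $R(N)\le T^C\mathcal E\log(2+1/\mathcal E)$. For $s\neq1$, this follows from (5). For $s=1$, use $1/N\le C\mathcal E$ and the fact that $v\log(2+1/v)$ is increasing. Theorem 5 and Lemma 6 now give
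$$\Phi(T)\le T^C\mathcal E_\alpha(\hat\beta^\infty)\le T^C\big(\mathcal E+R(N)\big)\le T^C\mathcal E\log(2+1/\mathcal E).$$
The right side is at most $T^C\sqrt{\mathcal E}$, so $\log(1/\mathcal E)=O(\sqrt T)$. Substituting this back gives $\mathcal E\ge T^{-C}\Phi(T)$. Together with (5), this proves the lower bound. ∎

### B.2 Proof of Theorem 3

By Lemmas 9(a) and 8(a), any algorithm that enters has $cN^{-s}\le D$. Conversely, take $N=\lceil CD^{-1/s}\rceil$ with $C$ large. By Lemma 9(b), some member of the family in Theorem 7 enters. It has $O(\log^2(1/D))$ stages. ∎

### B.3 Proof of Theorem 4

If a schedule with at most $T\ge2$ stages enters, then Lemma 9(a) and Theorem 2 give
$$\Phi(T)+N^{-\min(s,1)}\le T^CD.$$
The first term forces $\pi\sqrt{2rT}\ge\Lambda-C\log T$, and hence $T\ge\Lambda^2/(2\pi^2r)-C\Lambda\log\Lambda$. The second term gives the lower bound on $N_E^*(T)$.

Conversely, let
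$$T_0=\left\lceil\frac{(\Lambda+C'\log\Lambda)^2}{2\pi^2r}\right\rceil,\qquad N=\big\lceil D^{-1/\min(s,1)}\Lambda^{C'}\big\rceil,$$
with $C'$ large. By Lemma 6, the continuous family of Theorem 5 has excess loss at most $T_0^C(\Phi(T_0)+R(N))=o(D)$. By Lemma 9(b), one of its members enters. ∎

## C Proofs for Section 5

Throughout, $b=\pi\sqrt{2/r}$, so that $e^{-rb\sqrt M}=\Phi(M)$. We use Lemmas 11 and 12 from Appendix D.

### C.1 Lower bound in Theorem 5

Since $\mathcal E^*(\infty,T)$ is nonincreasing in $T$, we may assume that $T$ is large. Fix a schedule with excess loss $\mathcal E$, and let $F=a_1-\alpha$. By (2) and (3),
$$\sum_jw_jF(\lambda_j)^2\le C\mathcal E.$$

**Step 1: Choosing nodes in the spectrum.** Let $M=T+1$ and $x_*=M^{-1-\gamma}e^{-b\sqrt M}$. For $1\le l\le M$, define
$$W_l=\Big\{j:\ b\sqrt{l-1/2}\le\log(\lambda_j/x_*)\le b\sqrt l\Big\}.$$
The intervals $[b\sqrt{l-1/2},b\sqrt l]$ have lengths between $b/(4\sqrt M)$ and $b$. They are separated by at least $b/(4\sqrt M)\ge1/M$.

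Put $J_l=(x_*e^{b\sqrt l})^{-1/(1+\gamma)}$, so that $J_l\ge M$. Then $W_l$ contains at least $cJ_l/\sqrt M$ integers, all in $[J_l,CJ_l]$. Hence
$$\sum_{j\in W_l}w_j\ge cJ_l^{-s}/\sqrt M.$$
Let $x_l$ minimize $|F|$ over $\{\lambda_j:j\in W_l\}$. Since $x_l^r\le J_l^{-s}$,
$$|F(x_l)|\le CM^{1/4}\sqrt{\mathcal E}\,x_l^{-r/2}.$$

**Step 2: Testing the schedule at these nodes.** Apply Lemma 12 with $y_l=\log(x_l/x_*)$. These points are $1/M$-separated, so $K=K_M$ on their nonzero differences. This gives
$$\prod_{i\ne l}\left|\frac{x_l+x_i}{x_l-x_i}\right|\le M^C(x_l/x_*)^{r/2}.$$
Since $u_1$ has fewer than $M$ jumps, Lemma 11 yields $\alpha_0/2\le M^C\sqrt{\mathcal E}\,x_*^{-r/2}$. Finally, $x_*^r=M^{-s}\Phi(M)$ and $\Phi(T+1)\ge c\Phi(T)$. Therefore $\mathcal E\ge T^{-C}\Phi(T)$. ∎

### C.2 Upper bound in Theorem 5

Again we may assume that $T$ is large. Let $M=T-1$, $x_0=Me^{-b\sqrt M}<1$, and $x_l=x_0e^{b\sqrt l}$ for $1\le l\le M$.

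**Step 1: Constructing the schedule.** For $g\in\mathbb R^M$, put $Q_g(t)=e^{-x_0t}+\sum_{l=1}^Mg_le^{-x_lt}$. Consider the convex function
$$\Psi_\alpha(g)=\int_0^\infty\Big((1-\alpha)\max(Q_g,0)+\alpha\max(-Q_g,0)\Big)dt.$$
It is at least $\alpha_0\|Q_g\|_1$, so it has a minimizer $g$. Each $Q_g$ has at most $M$ zeros (Appendix D), so we may differentiate under the integral. With $u=\mathbf 1[Q_g>0]$, the first-order conditions read
$$\int_0^\infty(u(t)-\alpha)e^{-x_lt}\,dt=0\qquad(1\le l\le M). \tag{6}$$
The function $u$ has at most $M$ jumps. For $t<S$, set $u_1=u$ and $u_2=1-u$. Here $S$ is independent of $\alpha$ and large enough that $\sum_jw_je^{-2\lambda_jS}\le\Phi(T)$. This schedule has at most $T$ stages.

**Step 2: Bounding the loss.** Let $F(z)=\int_0^\infty ze^{-zt}(u(t)-\alpha)\,dt$ for $\operatorname{Re}z>0$. It equals $u(0^+)-\alpha$ plus one term $\pm e^{-zt}$ for each jump point $t$ of $u$. Thus $F$ is analytic and $|F|\le M+1$. By (6), it vanishes at $x_1,\dots,x_M$. The Schwarz lemma in the half-plane, followed by Lemma 12, gives
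$$|F(x)|\le(M+1)\prod_{l=1}^M\left|\frac{x-x_l}{x+x_l}\right|\le M^C(x_0/x)^{r/2}\qquad(x_0\le x\le1).$$
Also $|F(x)|\le1$ for all $x>0$. Since $w_j=\lambda_j^r/j$,
$$\sum_jw_jF(\lambda_j)^2\le M^Cx_0^r\sum_{\lambda_j\ge x_0}\frac1j+\sum_{\lambda_j<x_0}w_j\le M^Cx_0^r\le T^C\Phi(T).$$
Both $|a_1(x)-\alpha|$ and $|a_2(x)-(1-\alpha)|$ are at most $|F(x)|+e^{-xS}$. By (3), $\mathcal E_\alpha\le T^C\Phi(T)$.

**Step 3: Continuity in $\alpha$.** Let $g,\tilde g$ be two minimizers of $\Psi_\alpha$, with indicators $u,\tilde u$. By (6), $\int(u-\tilde u)(Q_g-Q_{\tilde g})=0$. The integrand equals $|Q_g|+|Q_{\tilde g}|$ where $u\ne\tilde u$, so $u=\tilde u$ almost everywhere.

If $\alpha_n\to\alpha$, the corresponding minimizers are bounded, and each limit point minimizes $\Psi_\alpha$. Along a convergent subsequence, the indicators converge to $u$ almost everywhere. Hence the family is continuous in $L^1(0,S)$. ∎

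### C.3 Proof of Lemma 6

We use the following moment bound of Koltchinskii and Lounici (2017). Let $\hat V$ be the sample covariance of $n$ independent centered Gaussian vectors with covariance $V$ in a separable Hilbert space, and let $d=\operatorname{tr}V/\|V\|$. Then, for an absolute constant $C$,
$$\big(\mathbb E\|\hat V-V\|^2\big)^{1/2}\le C\|V\|\max\big(\sqrt{d/n},\,d/n\big). \tag{7}$$

**Lemma 10.** *There are random variables $\xi_j$ with $\mathbb E\xi_j^2\le C\min(1,j/N)$ and the following property. For every product $U$ of operators $e^{-\sigma\hat\Sigma_k}$ with total duration $t$, both row $j$ and column $j$ of $U-e^{-t\Sigma}$ have Euclidean norm at most $3\xi_j\min(1,\lambda_jt)^{1/2}$.*

*Proof.* Write $\lambda=\lambda_j$ and define
$$\eta=\max_k\big\|(\Sigma+\lambda I)^{-1/2}(\hat\Sigma_k-\Sigma)(\Sigma+\lambda I)^{-1/2}\big\|,\qquad\zeta=\max\Big(1,\ \max_k\sqrt{(\hat\Sigma_k)_{jj}/\lambda}\Big).$$
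Let $\xi_j=\min(3\eta,\zeta)$. We have $\mathbb E\zeta^2\le3$. The operator $\Sigma(\Sigma+\lambda I)^{-1}$ has norm in $[1/2,1]$ and trace $O(j)$. By (7), $\mathbb E\eta^2\le Cj/N$ for $j\le N$. This proves the moment bound.

We claim that for every $v\in\ell_2$ and both $k$,
$$|\langle v,(\hat\Sigma_k-\Sigma)e_j\rangle|\le\xi_j\big(\sqrt\lambda\,\|v\|_{\hat\Sigma_k}+\lambda\|v\|\big). \tag{8}$$
By Cauchy–Schwarz, this holds with $\zeta$ in place of $\xi_j$. If $\eta>1/2$, then $\zeta\le\sqrt{1+2\eta}\le3\eta$, so $\xi_j=\zeta$. If $\eta\le1/2$, then $\Sigma+\lambda I\preceq2(\hat\Sigma_k+\lambda I)$. The left side of (8) is then at most
$$\eta\sqrt{2\lambda}\,\|v\|_{\Sigma+\lambda I}\le2\eta\sqrt\lambda\,\|v\|_{\hat\Sigma_k+\lambda I}.$$
This proves (8).

Column $j$ of $U-e^{-t\Sigma}$ equals $v(t)$, where $v(0)=0$ and
$$v'(\sigma)=-\hat\Sigma_kv(\sigma)-e^{-\lambda\sigma}(\hat\Sigma_k-\Sigma)e_j,$$
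with $k$ piecewise constant in $\sigma$. By (8) and completing the square in $\|v\|_{\hat\Sigma_k}$,
$$\tfrac12\big(\|v\|^2\big)'\le\tfrac14\xi_j^2\lambda e^{-2\lambda\sigma}+\xi_j\lambda e^{-\lambda\sigma}\|v\|.$$
Let $h=\min(1,\lambda t)$ and $m=\sup_{\sigma\le t}\|v(\sigma)\|$. Integration gives $m^2\le\xi_j^2h/2+2\xi_jhm$, so $m\le3\xi_j\sqrt h$. The bound on rows follows because $U^\top$ is a product of the same form. ∎

To prove Lemma 6, let $\Delta_k=A_k-a_k(\Sigma)$. By (4) and Lemma 10, row $j$ and column $j$ of $\Delta_k$ have norm at most $3\xi_jq_j$. Both $\lambda_i$ and $j^{-\delta}$ are decreasing, so $\lambda_ij^{-\delta}\le w_{\min(i,j)}$. Sum the entries with $i\le j$ by rows and the remaining entries by columns. This gives
$$[\Delta_k]^2\le18\sum_jw_jq_j^2\,\mathbb E\xi_j^2.$$
The lemma follows from (3) and $q_j\le T$. ∎

### C.4 Proof of Theorem 7

The schedule has at most $2\theta(1/N)+3=O(\log^2N)$ stages. The family is continuous because $\theta$ is strictly monotone on $(0,S]$.

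**Step 1: Infinite data.** Let $\chi(v)=\mathbf 1[v-\lfloor v\rfloor<\alpha]-\alpha$. Its Fourier series $\sum_{n\ne0}\hat\chi_ne^{2\pi inv}$ has $|\hat\chi_n|\le1/(\pi|n|)$ and converges boundedly almost everywhere. Therefore
$$I(x):=\int_0^Sxe^{-xt}\chi(\theta(t))\,dt=\sum_{n\ne0}\hat\chi_nI_n(x),\qquad I_n(x)=\int_0^Sxe^{-xt}e^{2\pi in\theta(t)}\,dt.$$

Fix $n\ge1$. For $t=\sigma e^{-i\varphi}$ with $0<\sigma\le S$ and $0\le\varphi\le\pi/4$, put $\ell=\log(eS/\sigma)\ge1$. Then $|e^{2\pi in\theta(t)}|=e^{-4\pi n\ell\varphi}$. The integrand is analytic and bounded in this sector. We may thus replace $[0,S]$ by the ray $\varphi=\pi/4$ followed by the arc $\sigma=S$.

On the ray, $e^{-\pi^2n\ell}\le e^{-n}\sigma/S$. Hence
$$|I_n(x)|\le e^{-n}\int_0^\infty xe^{-x\sigma/\sqrt2}\,\frac{\sigma}{S}\,d\sigma+\frac{xSe^{-xS/\sqrt2}}{4\pi n}\le\frac{C}{nxS}.$$
Negative $n$ follow by conjugation, so $|I(x)|\le\min(1,C/(xS))$.

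Both $|a_1(x)-\alpha|$ and $|a_2(x)-(1-\alpha)|$ are at most $|I(x)|+x/N+e^{-xS}$. Since $\lambda_jS=(N/j)^{1+\gamma}$, this is $O(\min(1,j/N))$ at $x=\lambda_j$. By (3), $\mathcal E_\alpha(\hat\beta^\infty)\le CR(N)=O(N^{-s})$.

**Step 2: Finite data.** For each integer $m\ge0$, the interval $(Se^{-m-1},Se^{-m}]$ contains $O(m+1)$ of the times $t_l$. Therefore
$$q_j\le C\sum_{m\ge0}(m+1)\min(1,\lambda_jSe^{-m})^{1/2}\le C\log^2(e+N/j).$$
Lemma 6 gives
$$\mathbb E\|\hat\beta-\hat\beta^\infty\|_\Sigma^2\le\frac CN\sum_{j\le N}j^{-s}\log^4(e+N/j)+C\sum_{j>N}w_j=O(N^{-s}).$$
The last step uses $\int_0^1v^{-s}\log^4(e+1/v)\,dv<\infty$. ∎

### C.5 Proof of Lemma 8

**Part (a).** Condition on the inputs $X_1,\dots,X_N$, and let $\Gamma=\operatorname{diag}(j^{-\delta})$. The best estimate of $\beta(\alpha)$ is its posterior mean. By Gaussian conditioning, this lies in the span of $\Gamma X_1,\dots,\Gamma X_N$, which does not depend on the objectives.

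The covariance of $\Sigma^{1/2}\beta(\alpha)$ is at least $\frac12\operatorname{diag}(w_j)$. Its mean squared distance from any fixed $N$-dimensional subspace is therefore at least $\frac12\sum_{j>N}w_j\ge cN^{-s}$.

**Part (b).** Write $A=A_1$. By (3),
$$\mathcal E_\alpha\ge c\,\mathbb E\big[(A_{22}-\alpha)^2+A_{12}^2\big].$$
By (4) and Lemma 10, $\mathbb E|A_{22}-a_1(\lambda_2)|\le CT/\sqrt N\le\alpha_0/4$. If $|a_1(\lambda_2)-\alpha|>\alpha_0/2$, then $\mathcal E_\alpha\ge c$ and we are done. Assume otherwise.

Duhamel's formula gives
$$U(t)_{12}=-\int_0^te_1^\top U(\sigma)\big(\hat\Sigma_{k(\sigma)}-\Sigma\big)e_2\;e^{-\lambda_2(t-\sigma)}\,d\sigma.$$
Replace $e_1^\top U(\sigma)$ by $e^{-\sigma}e_1^\top$. By Lemma 10, the error is at most $3\xi_1\max_k\|(\hat\Sigma_k-\Sigma)e_2\|/\lambda_2$. By Cauchy–Schwarz, its expectation is $O(1/N)$.

Now define
$$f(\sigma)=\int_\sigma^\infty\lambda_2e^{-\lambda_2(t-\sigma)}u_1(t)\,dt=u_1(\sigma)+\sum_{t_l>\sigma}\epsilon_{1,l}e^{-\lambda_2(t_l-\sigma)},$$
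where the second equality holds away from the jumps. Summing over $l$ in (4) gives $A_{12}=Z+Z'$, where $\mathbb E|Z'|\le CT/N$ and
$$Z=p_1(\hat\Sigma_1)_{12}-p_2(\hat\Sigma_2)_{12},\qquad p_1=\int_0^Se^{-\sigma}u_1(1-f)\,d\sigma,\qquad p_2=\int_0^Se^{-\sigma}u_2f\,d\sigma.$$

We have $0\le f\le1$, $f(0)=a_1(\lambda_2)$, and $|f'|\le\lambda_2\le1/2$. Thus $\alpha_0/4\le f\le1-\alpha_0/4$ on $[0,\alpha_0/2]$. Since $f(S)=0$, this interval lies in $[0,S)$. It follows that $p_1+p_2\ge c$, and so $\mathbb EZ^2\ge c/N$.

The variable $Z$ is a sum of independent terms, each a multiple of a product of two independent standard Gaussians. Hence $\mathbb EZ^4\le9(\mathbb EZ^2)^2$, and Hölder's inequality gives $\mathbb E|Z|\ge\frac13(\mathbb EZ^2)^{1/2}$. When $T/\sqrt N$ is below a small constant, we conclude that $\mathbb E|A_{12}|\ge c/\sqrt N$.

**Part (c).** Let $z_{ij}=X_{ij}/\sqrt{\lambda_j}$, and write the labels as $Y_i=\langle\beta(\alpha),X_i\rangle+\omega_i$. Given the inputs, the $\omega_i$ are centered and are uncorrelated with each other and with $\beta(\alpha)$. Their variances are
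$$\sigma_i^2=2\alpha(1-\alpha)(1-\rho)\sum_jw_jz_{ij}^2.$$
A linear estimate $\sum_ih_iY_i$ of $\sqrt{\lambda_j}\,\beta(\alpha)_j$ therefore has conditional mean squared error at least
$$\frac{w_j}2\Big(1-\sum_ih_iz_{ij}\Big)^2+\sum_ih_i^2\sigma_i^2\ge\Big(\frac2{w_j}+\sum_i\frac{z_{ij}^2}{\sigma_i^2}\Big)^{-1}.$$
Keeping three of the first four coordinates, we see that $\sigma_i^2$ is at least a constant times a $\chi_3^2$ variable independent of $z_{ij}$. Thus $\mathbb E[z_{ij}^2/\sigma_i^2]\le C$. By Jensen's inequality,
$$\mathcal E_\alpha\ge\sum_j(2/w_j+CN)^{-1}\ge cN^{-s/(s+1)}.\qquad∎$$

## D Machinery from approximation theory

A nonzero real combination of $m+1$ distinct real exponentials has at most $m$ real zeros, counted with multiplicity. This follows from Rolle's theorem by induction.

**Lemma 11.** *Let $u:(0,\infty)\to\{0,1\}$ be a step function with fewer than $M$ jumps, and let $F(x)=\int_0^\infty xe^{-xt}(u(t)-\alpha)\,dt$. For all distinct $x_1,\dots,x_M>0$,*
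$$\sum_{l=1}^M|F(x_l)|\prod_{i\ne l}\left|\frac{x_l+x_i}{x_l-x_i}\right|\ge\frac{\alpha_0}2.$$

*Proof.* Discarding nodes only decreases the left side, so we may assume that $u$ has exactly $M-1$ jumps. Choose a nonzero $Q(t)=\sum_lg_lx_le^{-x_lt}$ that vanishes at each jump. These zeros are simple and there are no others. After possibly negating $Q$, it therefore has the same sign as $u-\alpha$. Hence
$$\alpha_0\|Q\|_1\le\int_0^\infty Q(t)\,(u(t)-\alpha)\,dt=\sum_lg_lF(x_l). \tag{9}$$

Consider the rational function
$$H(z)=\Big(\sum_l\frac{g_lx_l}{x_l-z}\Big)\prod_i\frac{z-x_i}{z+x_i}.$$
It has no poles in $\operatorname{Re}z\ge0$ and vanishes at infinity. On the imaginary axis, the product has modulus $1$ and the sum equals $\int_0^\infty Q(t)e^{zt}\,dt$. By the maximum principle, $|H(x_l)|\le\|Q\|_1$. Evaluating $H(x_l)$ gives
$$|g_l|\le2\|Q\|_1\prod_{i\ne l}\left|\frac{x_l+x_i}{x_l-x_i}\right|.$$
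Substituting this in (9) proves the lemma. ∎

The last lemma estimates such products on a logarithmic scale. Define
$$K(y)=\log\left|\frac{e^y+1}{e^y-1}\right|,\qquad K_M(y)=\min\big(K(y),K(1/M)\big).$$

**Lemma 12.** *Let $M\ge2$, $b=\pi\sqrt{2/r}$, and $y_l\in[b\sqrt{l-1},b\sqrt l]$ for $1\le l\le M$. For $0\le y\le b\sqrt M$,*
$$\sum_lK_M(y-y_l)\le\frac{ry}2+C\log M.$$
*For $0\le y\le b\sqrt M-\log M$, the same sum is at least $ry/2-C\log M$.*

*Proof.* The function $K$ is even and decreases in $|y|$. The expansion $K(y)=2\sum_{n\text{ odd}}e^{-n|y|}/n$ gives $\int_{\mathbb R}K=\pi^2/2$.

On $[0,b\sqrt M]$, the counting function $\#\{l:y_l\le v\}$ differs from $v^2/b^2$ by at most $1$. The total variation of $K_M$ is $2K(1/M)=O(\log M)$. Integration by parts therefore gives
$$\sum_lK_M(y-y_l)=\int_0^{b\sqrt M}K_M(y-v)\,\frac{2v}{b^2}\,dv+O(\log M).$$
Replacing $K_M$ by $K$ changes the integral by $O(M^{-1/2}\log M)$. By symmetry,
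$$\int_{\mathbb R}K(y-v)\,\frac{2v}{b^2}\,dv=\frac{\pi^2y}{b^2}=\frac{ry}2.$$
The range $v<0$ contributes $O(1)$, because $y\ge0$. The range $v>b\sqrt M$ contributes a nonnegative amount, which proves the upper bound. If $y\le b\sqrt M-\log M$, this amount is at most $C\int_{b\sqrt M}^\infty ve^{y-v}\,dv=O(1)$, which proves the lower bound. ∎
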